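# Convex-Order Corrections for Safe and Efficient Semi-supervised Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-supervised classifier should not do worse than its supervised counterpart on new data, and it should gain whatever the unlabeled data have to offer. We show that for least squares classification these demands are compatible. We construct a semi-supervised estimator that is dominated by the supervised one in the convex order, for every distribution and all sample sizes. Its expected test loss is therefore never larger, simultaneously for every convex loss and every test distribution. With abundant unlabeled data, the same estimator attains the asymptotic efficiency bound of a learner who knows the feature distribution. This second property needs a geometric condition, which cannot simply be dropped. The condition holds, for instance, whenever the features have full support and the class means differ. The construction settles a question of possibility and is not meant as a practical algorithm.

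## 1 Introduction

We study least squares classification when, besides $n$ labeled objects $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, there are $m$ objects whose labels are hidden. The decision function is linear, $x\mapsto x^\top w$, and the supervised solution $w_{\rm sup}$ minimizes the quadratic loss on the labeled objects. Using the unlabeled objects is known to be risky (Cozman and Cohen, 2006). The question is whether it can be done without risk, and how much can then be gained.

Krijthe and Loog (2016) gave a first answer. They project $w_{\rm sup}$ onto the set of solutions generated by all soft labelings of the unlabeled objects. This never increases the quadratic loss on the $n+m$ training objects. The guarantee does not cover unseen objects or other losses, and the gain is limited. We show in Section 5 that the projection can increase the expected test loss, and that under label noise it equals $w_{\rm sup}$ with probability tending to one.

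We construct a single estimator $w_{\rm semi}$, using the same labels as $w_{\rm sup}$, with two properties.

- **Safety (Theorem 1).** For every distribution, all $n$ and $m$, and every convex function $\varphi\ge0$, we have $\mathbb E\varphi(w_{\rm semi})\le\mathbb E\varphi(w_{\rm sup})$. This covers quadratic, logistic and hinge loss, on test data from any distribution.
- **Efficiency (Theorem 2).** If $m/n\to\infty$, then under a moment condition and a geometric condition $w_{\rm semi}$ attains the semiparametric efficiency bound. When the labels are a function of the features, its excess quadratic loss is $o_P(1/n)$, against order $1/n$ for $w_{\rm sup}$.

The source of the gain is the effect that Krijthe and Loog identified: a least squares fit can predict values outside $[0,1]$. We show that this effect is enough to make the full asymptotic benefit of unlabeled data available safely.

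Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 contains the theorems and their proofs. Section 5 compares the estimator with the projection, and Section 6 gives two examples. A discussion and conclusion follow.

## 2 Prior Work and Assumptions

One line of work seeks guarantees for the dataset at hand. Li and Zhou (2011) obtain these under a low-density assumption. Loog (2016) and Krijthe and Loog (2016) need no assumption, but measure one surrogate loss on the training objects. Krijthe and Loog (2017) prove a population guarantee for a single feature with known distribution. Krijthe and Loog (2018) show that improvement for every labeling is impossible for decreasing margin losses, and suggest studying improvement in expectation.

A second line compares asymptotic variances (Sokolovska et al., 2008; Chakrabortty and Cai, 2018; Azriel et al., 2022). Xu et al. (2025) derive the general efficiency bound and estimators that attain it. Such results fix a distribution and let $n$ grow, so at each $n$ they leave room for distributions on which performance degrades. Mani et al. (2025) show that this happens for prediction-powered mean estimators. Exact improvements are known under model assumptions, as in Brown (1990).

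Our tools come from sampling theory. Goldstein et al. (2011) show that stratified sampling need not improve on random sampling in the convex order, although it does for scalar estimators under monotonicity conditions. Here the sample cannot be redesigned, the estimator is a nonlinear vector statistic, and the labels are arbitrary. The orthogonality argument in Section 4.5 and the induction in Section 6 follow Godambe and Joshi (1965). Lemma 4 uses an exchangeable pair in the manner of Stein (1986).

We know of no earlier estimator that combines distribution-free domination of least squares at finite sample sizes with semi-supervised efficiency.

## 3 Correction Method

A small example shows the idea. Let $d=1$ and let one labeled object be $(1,1)$. Two further objects have features $0.1$ and $10$, and one of them, chosen at random, is labeled. Whatever their labels, $w_{\rm sup}>0.99$ in the first case and $w_{\rm sup}<0.11$ in the second. Subtracting $0.4$ in the first case and adding $0.4$ in the second keeps the mean and brings the two outcomes closer together. No convex loss increases on average.

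For maps $A,Z$ from a finite set with the uniform distribution to $\mathbb R^d$, write $A\le_{\rm cx}Z$ if $\mathbb E\varphi(A)\le\mathbb E\varphi(Z)$ for all convex $\varphi:\mathbb R^d\to\mathbb R$. This holds exactly when $A=\Pi Z$ for a doubly stochastic matrix $\Pi$ (Sherman, 1951; Blackwell, 1953). By Jensen's inequality it then also holds for convex $\varphi$ that take the value $+\infty$.

### 3.1 Supervised Solution

Let $w_{\rm sup}$ be the minimum norm minimizer of $\sum_{i\le n}(x_i^\top w-y_i)^2$. For a reference vector $\theta$, put
$$v_i=x_i(y_i-x_i^\top\theta),\qquad G=\frac1n\sum_{i\le n}x_ix_i^\top,\qquad t=\frac1n\sum_{i\le n}v_i .$$
When $G$ is invertible,
$$w_{\rm sup}=\theta+G^{-1}t. \tag{1}$$
We will correct the sum $\sum_i v_i$ one block at a time.

### 3.2 Constraint Set

A *block* consists of $K$ objects with known features, of which a uniformly random subset $S$ of size $k$ is labeled. For a labeling $y\in\{0,1\}^K$, let $T(S)=\sum_{i\in S}v_i$. We write $\mathbb E_S$ for the mean over $S$, and $\operatorname{Var}$ for the trace of the covariance over $S$.

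Recall that the covariance matrix of a sum over $S$ is $k(K-k)/(K-1)$ times the empirical covariance matrix of the $K$ summands. In particular,
$$\operatorname{Var}T\le \frac kK\sum_{i=1}^K\|v_i\|^2. \tag{2}$$

A *correction* is a table of vectors $H(S,y_S)\in\mathbb R^d$, so it depends on the observed labels only. The constraint set $\mathcal H$ consists of the corrections with
$$T+e+H\ \le_{\rm cx}\ T+e\quad\text{for every labeling }y\text{ and every map }e\text{ with }\max_S\|e(S)\|\le1. \tag{3}$$
The perturbation $e$ will absorb the nonlinearity of (1).

The set $\mathcal H$ is closed, convex and contains $0$. Taking $e=0$ shows that, for each labeling, its members satisfy
$$\mathbb E_SH=0,\qquad \operatorname{Var}(T+H)\le\operatorname{Var}T,\qquad \|H\|\le2k\max_i\|v_i\|. \tag{4}$$
In particular $\mathcal H$ is compact.

### 3.3 Choice of Correction

Let $\mathcal P_\ell$ partition $\mathbb R^d$ into the dyadic cubes of side $2^{-\ell}$ in $[-2^\ell,2^\ell)^d$ and one outer cell. Let $\mu_\ell(i)$ be the mean of $v$ over the objects of the block that lie in the same cell as $x_i$. The quantity
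$$Q_\ell=\frac kK\sum_{i=1}^K\|v_i-\mu_\ell(i)\|^2$$
is approximately the variance that stratified sampling would give. The partitions are nested, so $Q_\ell$ is nonincreasing in $\ell$. We choose the correction in $\mathcal H$ that minimizes the worst-case regret
$$\operatorname{reg}(H)=\max_{y}\ \max_{1\le\ell\le k}\ \frac{\operatorname{Var}(T+H)-Q_\ell}{\ell}. \tag{5}$$

This is a finite-dimensional convex problem. Among its solutions we take the one of least Euclidean norm. It is unique, so it does not depend on the numbering of the objects. By the doubly stochastic description of (3), it is a semialgebraic, hence measurable, function of $\theta$ and the features.

### 3.4 Combining the Blocks

Put
$$k=\min\{\lfloor m/n\rfloor,\lfloor n^{1/20}\rfloor\},\qquad K=k^2,\qquad \tau=\sqrt k .$$
If $k<2$ or $n<n_0$, return $w_{\rm sup}$. Here $n_0$ is an absolute constant, fixed in the proof of Theorem 1.

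Otherwise use fixed positions in the data to form $B=\lfloor(n-n^{2/3})/k\rfloor$ disjoint blocks, each with $k$ labeled and $K-k$ unlabeled objects. The remaining labeled objects form a *pilot*, with least squares solution $\theta$ and second moment matrix $\hat\Sigma$. If $\|\theta\|>\tau$, or if $\hat\Sigma$ has an eigenvalue below $1/\tau$, return $w_{\rm sup}$.

A block is *active* if all its $K$ feature vectors have norm at most $\tau$. For an active block $b$, let $H_b$ be the correction of Section 3.3, evaluated at its labeled subset $S_b$ and the observed labels. For other blocks let $H_b=0$.

Two cutoffs switch a correction off when (1) is too far from linear. Define, with the Euclidean norm on pairs,
$$\zeta=(G-\hat\Sigma,\ t),\qquad z_b=\frac1n\sum_{i\in S_b}(x_ix_i^\top,\ v_i).$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let
$$\psi(\zeta)=\chi(\sqrt n\,\|\zeta\|^2),\qquad I_b=\mathbf 1\{\|H_1+\dots+H_a\|\le n^{11/20}\text{ for all }a<b\}.$$
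The estimator is
$$w_{\rm semi}=w_{\rm sup}+\frac1n\hat\Sigma^{-1}\sum_{b=1}^B g_bH_b,\qquad g_b=I_b\,\psi(\zeta-z_b). \tag{6}$$

## 4 Theoretical Analysis

We first prove the safety guarantee and state its consequences. We then turn to the size of the improvement.

### 4.1 Robustness Guarantee

**Theorem 1.** *Take any $n+m$ objects with any labels, put them in uniformly random order, and reveal the first $n$ labels. Then*
$$w_{\rm semi}\le_{\rm cx}w_{\rm sup}.$$

Thus the supervised solution is distributed as the semi-supervised one plus noise of conditional mean zero.

*Proof.* Condition on which objects form the pilot and which form each block. We may assume that (6) is used. The subsets $S_1,\dots,S_B$ are then independent and uniform. Let $w_b$ be (6) with the sum stopped at $b$, so that $w_0=w_{\rm sup}$ and $w_B=w_{\rm semi}$. Fix $b$ and all $S_a$ with $a\ne b$. It suffices to show that $w_b\le_{\rm cx}w_{b-1}$ as functions of $S_b$.

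Neither $\zeta'=\zeta-z_b$ nor $g_b$ depends on $S_b$. We may assume that $g_b>0$ and that block $b$ is active, since otherwise $w_b=w_{b-1}$. Then $\|\zeta'\|\le2n^{-1/4}$. Write $\zeta'=(G'-\hat\Sigma,t')$.

In an active block $a$ we have $\|v_i\|\le2\tau^3$. By (4), $\|H_a\|$ and $n\|z_a\|$ are at most $\sigma=4n^{1/8}$. Also $\tau\le n^{1/40}$. All constants in the $O$-terms below are absolute.

For large $n$, both $G$ and $G'$ are within $3n^{-1/4}$ of $\hat\Sigma$. Their inverses therefore have norm at most $2\tau$, and $\|\hat\Sigma G^{-1}-I\|\le6\tau n^{-1/4}$. With $T_b=\sum_{i\in S_b}v_i$, this gives
$$n\hat\Sigma\,(G^{-1}t-G'^{-1}t')=\hat\Sigma G^{-1}\big(T_b-n(G-G')G'^{-1}t'\big)=T_b+O(\sigma\tau n^{-1/4}). \tag{7}$$

The earlier weights $g_a$ also depend on $S_b$. Since $I_b=1$, we have $I_a=1$ for $a<b$ and $\|\sum_{a<b}H_a\|\le n^{11/20}$. The gradient and Hessian of $\psi$ have norms $O(n^{1/4})$ and $O(n^{1/2})$. So for active $a<b$,
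$$g_a=\psi(\zeta'-z_a)+\big[\psi(\zeta'+z_b)-\psi(\zeta')\big]+O(\sigma^2n^{-3/2}).$$
The bracket does not depend on $a$ and is $O(\sigma n^{-3/4})$. Hence
$$\sum_{a<b}g_aH_a=\sum_{a<b}\psi(\zeta'-z_a)H_a+O(\sigma n^{-1/5})+O(\sigma^3n^{-1/2}), \tag{8}$$
and the sum on the right does not depend on $S_b$.

By (1), (7) and (8),
$$n\hat\Sigma\,w_{b-1}=c+T_b+e,\qquad n\hat\Sigma\,w_b=c+T_b+e+g_bH_b,$$
where $c$ does not depend on $S_b$ and $\|e\|=O(n^{-3/40})$. Choose $n_0$ so that the estimates above apply and $\|e\|\le1$ for $n\ge n_0$. The correction $g_bH_b$ lies in $\mathcal H$ by convexity. Now (3) gives $w_b\le_{\rm cx}w_{b-1}$. ∎

### 4.2 Induction, Transduction and Regularization

The order of an i.i.d. sample is uniform given its elements. Applying Theorem 1 to $\varphi(w)=\int L(x^\top w,y)\,dP'$ gives the following.

**Corollary 1.** *Let the $n+m$ objects be i.i.d. from any distribution $P$. Let $P'$ be any test distribution, and let $L\ge0$ be any loss that is convex in its first argument. Then*
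$$\mathbb E\int L(x^\top w_{\rm semi},y)\,dP'\ \le\ \mathbb E\int L(x^\top w_{\rm sup},y)\,dP' .$$

Taking $\varphi$ to be the loss on all $n+m$ objects with their true labels gives the transductive version. Where second moments exist, the two estimators have the same mean, and the covariance matrix of $w_{\rm semi}$ is no larger.

For a ridge penalty $\lambda\|w\|^2$, replace $G$ by $G+\lambda I/n$ and $t$ by $t-\lambda\theta/n$. Then (1) holds again, and the proof of Theorem 1 is unchanged.

### 4.3 Improved Performance

Theorem 1 would also hold if every correction were zero. We now show that the corrections achieve the best possible asymptotic gain.

Let the objects be i.i.d. from $P$, with $\mathbb E\|x\|^4<\infty$ and $\Sigma=\mathbb E\,xx^\top$ positive definite. Let $\mathcal X$ be the support of $x$, and put
$$\eta(x)=P(y=1\mid x),\qquad w^*=\Sigma^{-1}\mathbb E\,xy,\qquad v^*(x,y)=x(y-x^\top w^*).$$

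**Condition C.** *There is a point $v_0$ such that, for every unit vector $u$, some $x\in\mathcal X$ satisfies $u^\top v^*(x,y)>u^\top v_0$ for both $y=0$ and $y=1$.*

The condition says that the vectors $v^*$ surround a fixed point, however the objects are labeled. Predictions outside $[0,1]$ bring this about.

**Lemma 1.** *Condition C holds if $\mathcal X$ is connected and the sets $\{x\in\mathcal X:x^\top w^*>1\}$ and $\{x\in\mathcal X:x^\top w^*<0\}$ are nonempty and together span $\mathbb R^d$. In particular it holds if $x=(1,z)$, the support of $z$ is $\mathbb R^{d-1}$, and the two class means differ.*

*Proof.* Choose spanning points $x_1,\dots,x_r$ from the two sets, at least one from each. The sign $s_j$ of $y-x_j^\top w^*$ does not depend on $y$. Put $b=\sum_js_jx_j$ and $h(u)=\max_j\min_yu^\top v^*(x_j,y)$. Then $h(u)>0$ exactly when some $s_ju^\top x_j$ is positive.

As the points span, this is the case for all unit $u$ with $u^\top b\ge0$. On that compact set $h\ge h_0>0$. Take $v_0=\varepsilon b$ with $\varepsilon>0$ and $\varepsilon\|b\|<h_0$. This settles these $u$.

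If $u^\top b<0$, it is enough to find $x\in\mathcal X$ with $\min_yu^\top v^*(x,y)\ge0$. If $h(u)>0$ we are done. Otherwise $s_ju^\top x_j\le0$ for all $j$. Both signs $s_j$ occur, so by connectedness $u^\top x=0$ for some $x\in\mathcal X$, and this $x$ serves.

In the special case the slope of $w^*$ is $\operatorname{Cov}(z)^{-1}\operatorname{Cov}(z,y)\ne0$. Both sets are then open half-spaces in $z$. ∎

**Theorem 2.** *Under Condition C, if $n\to\infty$ and $m/n\to\infty$, then*
$$\sqrt n\,(w_{\rm semi}-w^*)=\frac1{\sqrt n}\sum_{i\le n}\Sigma^{-1}x_i\big(y_i-\eta(x_i)\big)+o_P(1).$$
*The asymptotic covariance matrices of the two estimators satisfy*
$$V_{\rm semi}=\Sigma^{-1}\mathbb E[\eta(1-\eta)xx^\top]\Sigma^{-1},\qquad V_{\rm sup}-V_{\rm semi}=\Sigma^{-1}\mathbb E[(\eta-x^\top w^*)^2xx^\top]\Sigma^{-1}\succ0 .$$

When the feature distribution is known, the efficient influence function is the supervised one minus its conditional mean given $x$ (Xu et al., 2025, Theorem 3.1). That is the influence function above. So no regular asymptotically linear estimator does better, even with unlimited unlabeled data. No smoothness of $\eta$ is required.

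### 4.4 Safe Post-stratification

The main step is to show that $\mathcal H$ contains a correction that is almost as good as stratification. In this subsection each object has an arbitrary pair of vectors $v_i(0),v_i(1)$, and $v_i=v_i(y_i)$.

**Theorem 3.** *Fix $d,J$ and $p,\gamma,L,\varepsilon>0$. There is a $k_0$ with the following property. Let a block be divided into $J$ cells of sizes $K_c\ge pK$, with $k_0\le k\le pK/4$. Suppose that for some $v_0$:*

1. *$\|v_i(y)-v_0\|\le L$ for all $i$ and $y$;*
2. *for every unit vector $u$ there is a cell in which $u^\top(v_i(y)-v_0)\ge\gamma$ for all objects and both labels.*

*Then some $H\in\mathcal H$ satisfies, for every labeling,*
$$\operatorname{Var}(T+H)\le\frac kK\sum_i\|v_i-\mu_{c(i)}\|^2+\varepsilon k,$$
*where $c(i)$ is the cell of object $i$ and $\mu_c$ is the mean of the $v_i$ in cell $c$.*

The correction post-stratifies balanced samples. On unbalanced samples it replaces about $\sqrt k$ terms from the most over-represented cell by $v_0$. Gaussian approximation handles the centre of the distribution. Three lemmas control the tails, uniformly over convex functions.

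Translating all vectors shifts $T$ by a constant, so we take $v_0=0$. Let $f=k/K$. Let $k_c$ be the number of members of $S$ in cell $c$, and let $\hat\mu_c$ be their mean vector. Define
$$Z=\frac{T-\mathbb ET}{\sqrt k},\qquad D_c=\frac{k_c-fK_c}{\sqrt k},\qquad q_c=\frac{k_c}{K_c}.$$
Let $a$ be the first cell that maximizes $q_c$, and let $j=\lfloor\sqrt k\rfloor$.

Let $\Phi$ be the set of convex $\varphi:\mathbb R^d\to[0,\infty)$ with $\varphi(0)=0$. For any function $F$, put $F^{[s]}(z)=\sup_{\|h\|\le s}F(z+h)$. This operation preserves convexity. Expectations are over $S$. Constants $C$ depend only on $d,J,p,\gamma,L$, and subscripts show any further dependence. The lemmas hold for all large $k$, uniformly over labelings and over $\varphi\in\Phi$.

**Lemma 2 (unbalanced samples).** *For $R\ge1$,*
$$\mathbb E\big[\varphi^{[\gamma/4]}(Z-j\hat\mu_a/\sqrt k);\ \|D\|_\infty>R\big]\le\frac CR\,\mathbb E\varphi(Z).$$

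*Proof.* Let $b$ be the first cell that minimizes $q_c$, and let $j'=\lfloor\gamma j/(4L)\rfloor\le j/4$. Delete $j$ random members of cell $a$ from $S$, giving $S^-$. Then add $j'$ random nonmembers from cell $b$. Finally, separately for each cell $c$, add $j-j'$ random nonmembers from $c$, giving a $k$-subset $S^c$. These steps are possible because $k_a\ge pk$ and $K_c\ge4k$.

By hypothesis 2, the convex hull of the $J$ sums added in the last step contains the ball of radius $3\gamma j/4$ about $0$. The sum added in the middle step has norm at most $\gamma j/4$. So the hull of the $T(S^c)$ contains the ball of radius $\gamma j/2$ about $T(S^-)$. The mean of $T(S^-)$ given $S$ is $T-j\hat\mu_a$. Jensen's inequality gives
$$\varphi^{[\gamma/4]}(Z-j\hat\mu_a/\sqrt k)\le\sum_c\mathbb E[\varphi(Z(S^c))\mid S]. \tag{9}$$

Given the cell counts of $S$, the set $S^c$ is uniform among the subsets with its own counts. We show that the new counts are much more probable than the old ones.

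The probability of a count vector is proportional to $\prod_c\binom{K_c}{k_c}$. Put $\omega(q)=q/(1-q)$ and $\kappa=f/(p\sqrt k)$, so that $\kappa\ge j/K_c$. Each deletion multiplies the product by at least $\omega(q_a-\kappa)$. Each addition to a cell $c$ multiplies it by at least $1/\omega(q_c+\kappa)$. Since $q_c\le q_a$, the total factor is at least
$$\left(\frac{\omega(q_a-\kappa)}{\omega(q_a+\kappa)}\right)^{j}\left(\frac{\omega(q_a+\kappa)}{\omega(q_b+\kappa)}\right)^{j'} .$$

We have $q_b\le f\le q_a\le1/4$ and $\kappa\le f/2$. On $[f/2,1/2]$ the derivative of $\log\omega$ is at most $4/f$, so the first factor is at least $e^{-8/p}$. If $\|D\|_\infty>R$, then $q_a-q_b\ge Rf/\sqrt k$. The second factor is then at least $(1+R/(2\sqrt k))^{j'}\ge R/C$.

The new counts and the triple $(a,b,c)$ determine the old counts. When we take the expectation of (9) over the unbalanced samples, each new count vector therefore occurs at most $J^3$ times. The lemma follows. ∎

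**Lemma 3 (balanced samples).** *For each fixed $s\ge1$,*
$$\mathbb E[\varphi^{[s]}(Z);\ \|D\|_\infty\le s]\le C_s\,\mathbb E\varphi(Z).$$

*Proof.* For each ordered pair of distinct cells $(c,c')$, form $S^{cc'}$ by replacing $\lceil s\sqrt k/(2\gamma)\rceil$ random members from $c$ with random nonmembers from $c'$. Apply hypothesis 2 to $u$ and to $-u$. It shows that the hull of the $Z(S^{cc'})$ contains the ball of radius $s$ about $Z(S)$. Hence $\varphi^{[s]}(Z)\le\sum_{c\neq c'}\varphi(Z(S^{cc'}))$.

If $\|D\|_\infty\le s$, all sampling fractions stay equal to $f(1+O_s(k^{-1/2}))$ during these replacements. Each replacement changes the probability of the count vector by a factor $1+O_s(k^{-1/2})$. Together they change it by a bounded factor. Sum over count vectors as in Lemma 2. ∎

**Lemma 4 (tails).** *Let $W=(Z,D)$. For every function $F\ge0$ and every $\rho\ge C$,*
$$\mathbb E[F(W);\ \|W\|\ge\rho]\le\frac C\rho\,\mathbb EF^{[9]}(W).$$

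*Proof.* The vector $\sqrt k\,W$ is a sum over $S$ of vectors that have norm at most $M=2L+2$ and sum to zero over the block. Consider a nonempty shell $r\le\|W\|<2r$ with $r\ge128M^2$. Then $r\le M\sqrt k\le k$.

Swap $i=\lceil k/r\rceil$ random members of $S$ with random nonmembers, giving $S'$ and $W'$. The pair $(S,S')$ is exchangeable. Given $S$, the mean of $W'$ is $(1-s)W$, where
$$s=\frac ik+\frac i{K-k}\in\Big[\frac1r,\frac4r\Big],$$
and its variance is at most $4M^2/r$. Call the ordered pair $(S,S')$ *bad* if $\|W'-(1-s)W\|>1/4$. By Chebyshev's inequality, this has conditional probability at most $64M^2/r\le1/2$ for every $S$.

Suppose $W$ is in the shell and $(S,S')$ is not bad. Then $\|W'-W\|\le9$ and $\|W'\|\le\|W\|-3/4$. The second inequality implies that the reversed pair $(S',S)$ is bad. By exchangeability,
$$\tfrac12\,\mathbb E[F(W);\text{ shell}]\le\mathbb E[F^{[9]}(W');\ (S',S)\text{ bad}]\le\frac{64M^2}{r}\,\mathbb EF^{[9]}(W).$$
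Sum over $r=\rho,2\rho,4\rho,\dots$. ∎

*Proof of Theorem 3.* **The correction.** Fix a large $R\ge2$ and let $\mathcal G=\{\|D\|_\infty\le R\}$. Since $\mathbb E\|D\|^2\le1$, we have $P(\mathcal G^c)\le R^{-2}$. Put $\alpha_c=D_c$ on $\mathcal G$, and $\alpha_c=(j/\sqrt k)\mathbf 1\{c=a\}$ off $\mathcal G$. Define
$$\beta_c=\frac{\mathbb E\alpha_c}{P(\mathcal G)},\qquad H=\sqrt k\sum_c(\beta_c\mathbf 1_{\mathcal G}-\alpha_c)\,\hat\mu_c .$$
For large $k$, a cell with $k_c=0$ has coefficient zero, so $H$ is a well-defined correction. The coefficients depend only on the counts and have mean zero. Since $\mathbb E[\hat\mu_c\mid\text{counts}]=\mu_c$, we get $\mathbb EH=0$. From $\mathbb ED_c=0$ and the Cauchy–Schwarz inequality, $|\beta_c|\le2/R$.

**Its variance.** Put $A=Z+H/\sqrt k$ and $\Xi=k^{-1/2}\sum_{i\in S}(v_i-\mu_{c(i)})$. Then $Z=\Xi+\sum_cD_c\mu_c$, and on $\mathcal G$,
$$A=\Xi-\sum_cD_c(\hat\mu_c-\mu_c)+\sum_c\beta_c\hat\mu_c . \tag{10}$$
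On $\mathcal G$ the middle term has second moment $O_R(1/k)$, and the last term has norm at most $2JL/R$.

Off $\mathcal G$ we have $\|A-\Xi\|\le C(1+\|D\|)$. Hypergeometric counts are dominated by binomial ones in the convex order (Hoeffding, 1963), so $\mathbb E\|D\|^4\le C$. It follows that $\mathbb E\|A-\Xi\|^2\le C/R$ for large $k$. By (2), $\mathbb E\|\Xi\|^2\le K^{-1}\sum_i\|v_i-\mu_{c(i)}\|^2\le L^2$. The variance bound follows once $R$ is large.

**Domination with a margin.** We claim that if $R$ is large, then for all large $k$, all labelings and all $\varphi\in\Phi$,
$$\mathbb E\varphi^{[2/\sqrt k]}(A)\le\mathbb E\varphi(Z). \tag{11}$$
Suppose this fails along a sequence of blocks, labelings and functions $\varphi_k$, with $k\to\infty$. Rescale so that the left side equals $1$. Then $\mathbb E\varphi_k(Z)\le1$. Pass to a subsequence along which $\operatorname{Cov}Z\to\Gamma$ and $\operatorname{Cov}\Xi\to\Gamma'$.

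The vector $\Xi$ has mean zero given the counts, so $\operatorname{Cov}Z-\operatorname{Cov}\Xi=\operatorname{Cov}\sum_cD_c\mu_c$. For each unit $u$, one cell has $u^\top\mu_c\ge\gamma$ and another has $u^\top\mu_c\le-\gamma$. Hence $\Gamma-\Gamma'\succeq p\gamma^2I$. As $\Gamma\preceq L^2I$,
$$\Gamma\succeq p\gamma^2I,\qquad \Gamma'\preceq(1-\delta)^2\Gamma,\qquad\text{where }\delta=\frac{p\gamma^2}{2L^2}. \tag{12}$$

When $k\to\infty$ and $k\le K/2$, centered sums of bounded vectors over $S$, divided by $\sqrt k$, are asymptotically normal if their covariances converge (Hájek, 1960). Thus $Z\Rightarrow Z_\infty\sim N(0,\Gamma)$ and $\Xi\Rightarrow\Xi_\infty\sim N(0,\Gamma')$.

A convex function is at least its value at $z$ on some half-space through $z$. Therefore
$$\varphi_k(z)\inf_{\|u\|=1}P(u^\top Z\ge\|z\|)\le1 .$$
Since $\Gamma\succeq p\gamma^2I$, the $\varphi_k$ are eventually uniformly bounded on each ball. A further subsequence converges locally uniformly to some $\varphi\in\Phi$. This limit satisfies $\varphi\le C$ on the unit ball, and $\mathbb E\varphi(Z_\infty)\le1$ by Fatou's lemma.

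We split the left side of (11) into three parts.

*Off $\mathcal G$.* Lemma 2 bounds this part by $C/R$.

*On $\mathcal G\cap\{\|W\|\ge\rho\}$.* Here $\|A-Z\|+2/\sqrt k\le s$ for some $s\ge R$ that does not depend on $k$. Apply Lemma 4 to $F(z,D)=\varphi_k^{[s]}(z)\mathbf 1\{\|D\|_\infty\le s\}$, and then Lemma 3 with $s+9$. This bounds the part by $C_R/\rho$.

*On $\mathcal G\cap\{\|W\|<\rho\}$.* Here $A$ and $\Xi$ are bounded. By (10), the upper limit of this part is at most $\mathbb E\varphi^{[h]}(\Xi_\infty)$, where $h=2JL/R$. By (12), $(1-\delta)Z_\infty$ is distributed as $\Xi_\infty$ plus independent centered noise. For $h\le\delta$, convexity gives
$$\mathbb E\varphi^{[h]}(\Xi_\infty)\le\mathbb E\varphi^{[h]}((1-\delta)Z_\infty)\le(1-\delta)\,\mathbb E\varphi(Z_\infty)+\delta\sup_{\|z\|\le h/\delta}\varphi(z)\le1-\delta+Ch .$$

Letting $k\to\infty$ and then $\rho\to\infty$ yields $1\le1-\delta+C/R$. This is false for large $R$, which proves (11).

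**Membership of $\mathcal H$.** Since $\mathbb EH=0$, affine functions give equality in (3). After centering, rescaling and subtracting a supporting affine function at $0$, it suffices to prove
$$\mathbb E\varphi(A+e')\le\mathbb E\varphi(Z+e')\qquad\text{for }\varphi\in\Phi\text{ and }\|e'\|\le r=1/\sqrt k .$$
Put $\tilde\varphi(z)=\inf_{\|h\|\le r}\varphi(z+h)$. Then $\tilde\varphi\in\Phi$ and $\tilde\varphi(Z)\le\varphi(Z+e')$. Moving a distance $r$ along a subgradient of $\varphi$ shows that $\varphi\le\tilde\varphi^{[r]}$. So $\varphi(A+e')\le\tilde\varphi^{[2r]}(A)$, and (11) applied to $\tilde\varphi$ completes the proof. ∎

### 4.5 Proof of Theorem 2

Note that $k\to\infty$ and $f=1/k\to0$. In the first two steps we consider one block of i.i.d. objects, with a deterministic sequence $\theta\to w^*$. For both labels, $\|v_i\|\le C(1+\|x_i\|^2)$, and this bound is square integrable. Constants may now depend on $P$.

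**Step 1: the regret is small.** By Condition C and compactness of the sphere, there are $\gamma>0$ and finitely many points of $\mathcal X$ with the following property. For each unit $u$, one of them has $u^\top(v^*(x,y)-v_0)\ge2\gamma$ for both labels.

Fix $\varepsilon>0$ and a large $\ell_0$. Each of these points lies in the closure of a cube of $\mathcal P_{\ell_0}$ that has positive probability. For large $n$, the cubes of positive probability therefore satisfy hypotheses 1 and 2 of Theorem 3. Call the objects in these cubes *inner*, and those in the outer cell *outer*. Almost surely there are no others. Let $v_{\rm in}$ be the mean of the inner $v_i$.

If $\ell_0$ is large enough, the law of large numbers gives the following with probability tending to one. Each of these cubes holds at least $pK$ objects, for some fixed $p>0$. At most $K/4$ objects are outer. For every labeling,
$$\frac1K\sum_i\|v_i\|^2\le C,\qquad\frac1K\sum_{i\text{ outer}}\|v_i-v_{\rm in}\|^2\le\varepsilon,$$
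where $C$ does not depend on $\ell_0$.

Given the outer part of $S$, its inner part is a uniform subset of some size $k'$ among the $K'$ inner objects. Let $H$ be the correction of Theorem 3 for the inner objects when $k'\ge k/2$, and $0$ otherwise. Relation (3) holds given the outer part, so $H\in\mathcal H$.

We apply the law of total variance. The conditional mean of $T+H$ is $kv_{\rm in}+\sum_{i\in S\text{ outer}}(v_i-v_{\rm in})$, which has variance at most $\varepsilon k$. The event $k'<k/2$ has probability $O(1/k)$, and on it the conditional variance is $O(k)$. Finally $\mathbb E_S(k'/K')=k/K$. Hence $\operatorname{Var}(T+H)\le Q_{\ell_0}+3\varepsilon k$ for every labeling.

For $\ell\le\ell_0$ we have $Q_\ell\ge Q_{\ell_0}$. For $\ell>\ell_0$ we use (2) and (4). Together these give $\operatorname{reg}(H)\le k\max(3\varepsilon,C/\ell_0)$. Since $\varepsilon$ and $\ell_0$ are arbitrary, the minimum in (5) is at most $o_P(k)$.

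From now on $H$ is the correction used in (6). The block is inactive with probability at most $\tau^4P(\|x\|>\tau)\to0$. So for each fixed $\ell$, $\operatorname{Var}(T+H)\le Q_\ell+o_P(k)$. By (2) and (4), $\operatorname{Var}(T+H)/k$ is uniformly integrable. Therefore
$$\limsup\frac{\mathbb E\operatorname{Var}(T+H)}k\le\lim_{\ell\to\infty}\mathbb E\big\|v^*-\mathbb E[v^*\mid\mathcal P_\ell]\big\|^2=\mathbb E\|\nu\|^2, \tag{13}$$
where $\nu=x(y-\eta(x))$. The equality is martingale convergence.

**Step 2: the correction is close to the ideal one.** Write $v_i=\nu_i+\bar v_i$ with $\bar v_i=x_i(\eta(x_i)-x_i^\top\theta)$, and put $\xi_i=\mathbf 1\{i\in S\}-f$. Then
$$T-\mathbb E_ST+H=\sum_i\xi_i\nu_i+\Delta,\qquad\Delta=H+\sum_i\xi_i\bar v_i .$$
For every labeling $\mathbb E_S\Delta=0$, so $\mathbb E[\nu_i^\top\Delta]=0$. When $i\notin S$, $\Delta$ does not depend on $y_i$, so also $\mathbb E[\mathbf 1\{i\notin S\}\nu_i^\top\Delta]=0$. The two terms are thus orthogonal, and
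$$\mathbb E\operatorname{Var}(T+H)=k(1-f)\,\mathbb E\|\nu\|^2+\mathbb E\|\Delta\|^2 .$$
By (13), $\mathbb E\|\Delta\|^2=o(k)$.

**Step 3: summing over blocks.** The pilot gives $\theta-w^*=O_P(n^{-1/3})$ and $\hat\Sigma-\Sigma=O_P(n^{-1/3})$. Step 2 holds for every deterministic sequence $\theta\to w^*$, so $\mathbb E[\|\Delta_b\|^2\mid\text{pilot}]=o_P(k)$. Given the pilot, the $\Delta_b$ are i.i.d. with mean zero. Hence $\sum_b\Delta_b=o_P(\sqrt n)$.

The $\xi_i$ sum to zero in each block, so we may center the $\bar v_i$ at their mean given the pilot. The centered vector is
$$\bar v_i^*-(x_ix_i^\top-\Sigma)(\theta-w^*),\qquad \bar v_i^*=x_i(\eta(x_i)-x_i^\top w^*).$$
Summed over all blocks, the part $-f$ of $\xi_i$ contributes variance $O_P(f^2BK)=o_P(n)$. The term in $\theta-w^*$ contributes $o_P(\sqrt n)$, and so does the sum of the $\bar v_i^*$ over the pilot. Thus
$$\sum_bH_b=-\sum_{i\le n}\bar v_i^*+o_P(\sqrt n). \tag{14}$$

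It remains to check the cutoffs. The pilot passes its test with probability tending to one. Since $t=G(w_{\rm sup}-\theta)$, we have $\|\zeta\|=O_P(n^{-1/3})$, while $\|z_b\|\le4n^{-7/8}$ in active blocks. Given the pilot, the $H_b$ are independent and centered, with second moment $O_P(k)$ by (2) and (4). By Kolmogorov's inequality, their largest partial sum is $O_P(\sqrt n)$. So with probability tending to one, $g_b=1$ in every active block.

Inserting (14) and the usual expansion
$$\sqrt n(w_{\rm sup}-w^*)=n^{-1/2}\,\Sigma^{-1}\sum_{i\le n}(\nu_i+\bar v_i^*)+o_P(1)$$
into (6) gives the stated expansion. The covariance formulas follow because $\nu$ and $\bar v^*$ are uncorrelated.

Finally, Condition C applied to $\pm u$ shows that $u^\top\bar v^*$ lies above $u^\top v_0$ with positive probability, and below it with positive probability. It is therefore not constant, and $V_{\rm sup}-V_{\rm semi}\succ0$. ∎

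## 5 Relation to Other Methods

Like the projection of Krijthe and Loog (2016), the constraint (3) guards against every labeling. It differs in averaging over which objects are labeled. This averaging is necessary for an asymptotic gain.

**Proposition 1.** *Let $P$ satisfy the moment assumptions of Section 4.3, with $0<\eta(x)<1$ almost surely. Suppose that, for every labeling of the unlabeled objects, $\tilde w$ has quadratic loss on the $n+m$ objects no larger than that of $w_{\rm sup}$. Then $P(\tilde w=w_{\rm sup})\to1$ as $n,m\to\infty$.*

*Proof.* The difference of the losses is affine in the hidden labels, so the guarantee extends to soft labels. Suppose that soft labels exist with $\sum_{i>n}x_i(y_i-x_i^\top w_{\rm sup})=0$. If $G$ is invertible, $w_{\rm sup}$ is then the unique minimizer for that labeling. Hence $\tilde w=w_{\rm sup}$, as in Lemma 1 of Krijthe and Loog (2018).

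By separation, such labels exist if, for every unit $u$,
$$\frac1m\sum_{i>n}\big[(u^\top x_i)_+-(u^\top x_i)\,x_i^\top w_{\rm sup}\big]\ge0 .$$
The left side converges in probability, uniformly in $u$, to $\mathbb E[(u^\top x)_+(1-\eta)+(u^\top x)_-\,\eta]$. This limit is continuous and positive on the sphere. ∎

A guarantee on the training objects also does not imply one on test data. Take $d=1$ and $y\equiv1$, with $x=2$ with probability $\varepsilon$ and $x=1$ otherwise. If the sample contains no $2$, or a single $2$ that is labeled, the projection leaves $w_{\rm sup}$ unchanged. If it contains a single $2$ that is unlabeled, the projection moves $w_{\rm sup}=1$ to $1-2/(n+m+3)$. The expected quadratic test loss therefore rises by
$$\frac{4m\varepsilon}{(n+m+3)^2}+O(\varepsilon^2).$$
For any fixed $n,m\ge1$ this is positive when $\varepsilon$ is small.

## 6 Illustrative Analysis

### 6.1 Size of the Gain

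Let $x=(1,z)$ with $z$ uniform on $[-1,1]$. Let $y=\mathbf 1\{z>0\}$, flipped independently with probability $\rho<1/6$. Then $x^\top w^*=\frac12+\frac34(1-2\rho)z$ leaves $[0,1]$ at both ends, so Lemma 1 applies.

The limit distribution of $n$ times the excess quadratic test loss has mean $\operatorname{tr}(\Sigma V)$. This equals $2\rho(1-\rho)$ for $w_{\rm semi}$, and $2\rho(1-\rho)+\frac7{80}(1-2\rho)^2$ for $w_{\rm sup}$. By Proposition 1, the projected estimator has the supervised value when $\rho>0$.

| $\rho$ | Supervised and projected | $w_{\rm semi}$ |
|---|---|---|
| 0.01 | 0.104 | 0.020 |
| 0.05 | 0.166 | 0.095 |
| 0.10 | 0.236 | 0.180 |

### 6.2 The Need for a Condition

**Proposition 2.** *Let $d=1$. Any estimator $\tilde w$ that satisfies the conclusion of Theorem 1 equals $w_{\rm sup}$ on all data with features in $\{-1,1\}$.*

*Proof.* Here $w_{\rm sup}=\frac1n\sum_{i\le n}x_iy_i$. We use induction on the number $r$ of observed labels equal to $1$. Give all unlabeled objects the label $0$, and consider all orderings of the resulting dataset. Where fewer than $r$ ones are revealed, the two estimators agree by induction. In all other orderings $w_{\rm sup}$ takes a single value $c$. The choice $\varphi(w)=|w-c|$ forces $\tilde w=c$ in those orderings. ∎

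For $x$ uniform on $\{-1,1\}$ and $y\equiv1$, the efficiency bound is $0$ while $V_{\rm sup}=1$. So no estimator with the guarantee of Theorem 1 is efficient for every distribution.

## 7 Discussion

Assumptions play a different role here than in most semi-supervised methods. Condition C determines whether we can promise a gain. If it fails, Theorem 1 still holds.

### 7.1 Surrogate Loss

The guarantee covers every convex loss, but the error rate is not convex and is not covered. The baseline is always the least squares classifier. Theorem 3 itself does not refer to least squares. For a classifier trained with a decreasing loss, however, the two gradients of an object point in opposite directions, so hypothesis 2 fails. This is the same dividing line that Krijthe and Loog (2018) found for their stricter, per-dataset notion of safety.

### 7.2 Conservatism

Our guarantee holds in expectation, and an individual sample can still be harmed. By Proposition 1, that cannot be avoided on the training objects if there is to be an asymptotic gain under label noise.

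The constant $n_0$ is very large, the blocks grow slowly, and the size of problem (5) is exponential in the block size. At ordinary sample sizes our estimator returns $w_{\rm sup}$. The point is that $n_0$ depends on neither the distribution nor the dimension. Once the corrections are switched on, they are safe for all datasets at once. Finding corrections with useful constants remains open, as does an exact description of the distributions at which safety and efficiency can be combined.

## 8 Conclusion

Unlabeled data can be used in least squares classification so that no convex loss increases in expectation, on any test distribution and without assumptions on the data. For a broad class of distributions, including all with finite fourth moments, full support and distinct class means, this protection costs nothing in asymptotic efficiency. Whether logistic regression or the support vector machine admits a similar improvement in the convex order is an open problem.
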